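# Combining the Projection Residue and the Extragradient Direction with a Constant Weight: A Classification of Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Xiu and Wang solve variational inequalities by moving along $-(r(x)+F(y)/\eta)$, where $r$ is the projection residue and $y=x-\eta r(x)$. We ask whether the weight $1/\eta$ can be replaced by a constant $\lambda>0$. For strongly monotone Lipschitz maps, each ingredient converges by itself with small steps on every closed convex set. We prove that the combination, with small $\eta$ and small nonsummable steps, converges for all such maps exactly when the feasible set has dimension at most two, is a Euclidean ball, or is a non-obtuse polyhedron. On these sets, constant steps give a dimension-free linear rate. On every other set, some smooth, strongly monotone Lipschitz map keeps the iterates away from the solution for all sufficiently small steps. For $\eta=0$, a correction that needs no extra projection restores convergence on every set.

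**Keywords**—Variational inequality, Projection residue, Combined direction, Non-obtuse polyhedron, Convergence.

## 1. INTRODUCTION

Given a nonempty closed convex set $C\subset R^n$ and a map $F:R^n\to R^n$, the problem $\mathrm{VI}(F,C)$ asks for a point $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge 0,\qquad \forall x\in C.$$

Its solutions are the zeros of the projection residue $r(x)=x-P(x-F(x))$, where $P$ is the projection onto $C$.

The extragradient method [1] moves along the value of $-F$ at an auxiliary point. Iusem and Svaiter [2] and Solodov and Svaiter [3] take this point to be $y=x-\eta r(x)$, with $\eta$ found by an Armijo search. Wang, Xiu and Wang [4] added the residue itself and obtained the direction $-(r(x)+F(y)/\eta)$; related constructions appear in [5,6]. They also raised the general problem of building new directions out of ones that behave well. Their proof uses the weight $1/\eta$ to show that the distance to the solutions decreases. We ask whether the same ingredients can be combined with a constant weight $\lambda>0$, that is, whether

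$$d=-\big(r(x)+\lambda F(y)\big)\tag{1.1}$$

is a convergent direction.

We take $F$ to be $\mu$-strongly monotone and $L$-Lipschitz, where a positive answer seems most likely. For small $\alpha$, each of the iterations

$$x^{k+1}=P\big(x^k-\alpha F(x^k)\big),\qquad x^{k+1}=x^k-\alpha r(x^k)\tag{1.2}$$

then converges linearly on every $C$ (see [7–9] and Section 3). Their continuous versions are the locally projected system [10] and the globally projected system [11], whose stability is studied in [12,13]. The first iteration decreases a distance and the second a gap function, so the two proofs cannot be added.

The only general guarantee for the sum that we know comes from monotonicity estimates for $r$ as in [14]: the map $r+\lambda F$ is strongly monotone if $(1+\lambda)\mu>L^2/4$. On a simplex, the two systems are the direct and target projection dynamics of game theory. Their passivity properties are compared in [15], and mixtures of other learning rules are treated in [16]. We know of no earlier study of how the behavior of (1.1) depends on $C$.

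In this paper, we determine that dependence completely, with no relation imposed on $\lambda,\mu,L$. Regarding $C$ as a subset of its affine hull, consider three conditions:

- **(C₁)** $\dim C\le 2$;
- **(C₂)** $C$ is a Euclidean ball;
- **(C₃)** $C$ is a *non-obtuse polyhedron*: $C=\{x\mid\langle a_i,x\rangle\le b_i,\ i\in I\}$, where $I$ is finite, possibly empty, and $\langle a_i,a_j\rangle\le0$ for $i\ne j$.

If one of them holds, the method based on (1.1), with small $\eta$ and small nonsummable steps, converges for every strongly monotone Lipschitz $F$ (Theorem 3.1). If none holds, then for every $\lambda$ it fails for some such $F$, however small the steps are (Theorem 3.2). The same classification governs the method that alternates the two iterations (1.2). Theorem 3.3 gives a corrected combination that works on every $C$.

## 2. PRELIMINARIES

Let $N(x)$ be the normal cone of $C$ at $x$, and let $P_E$ be the projection onto a subspace $E$. The following facts are standard [7,17].

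**LEMMA 2.1.**

1. *$z=P(u)$ if and only if $z\in C$ and $u-z\in N(z)$. The map $N$ is monotone and has a closed graph.*
2. *$\|P(u)-P(u')\|^2\le\langle P(u)-P(u'),u-u'\rangle$, and both $P$ and $I-P$ are nonexpansive.*
3. *The function $\frac12\operatorname{dist}(\cdot,C)^2$ is convex, with gradient $I-P$.*

Fix $\lambda>0$ and put $\kappa=1+\lambda$. For $x\in C$ and $p\in R^n$, define

$$m(x,p)=x+p-P(x+p),\qquad V_x(p)=P(x+p)-x+\lambda p=\kappa p-m(x,p),$$

$$S(x,p)=\tfrac{\kappa}{2}\|p\|^2-\tfrac12\|m(x,p)\|^2 .$$

Thus $V_x(-F(x))=-(r(x)+\lambda F(x))$. For $\lambda=0$, the function $S(x,-F(x))$ would be Fukushima's regularized gap function [8].

**LEMMA 2.2.** *Let $x,x'\in C$ and $p,p'\in R^n$.*

1. *$V_x$ is a $\lambda$-strongly monotone, $\kappa$-Lipschitz bijection of $R^n$ with $V_x(0)=0$. Moreover, $\|V_x(p)-V_{x'}(p)\|\le\|x-x'\|$.*
2. *$\|m(x,p)\|\le\|p\|$, $\ \langle m(x,p),V_x(p)\rangle\ge0$, and $\lambda\|p\|^2\le2S(x,p)\le\kappa\|p\|^2$.*
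3. *If $0\in C$, then $U=V_0^{-1}$ satisfies*
$$\lambda U(u)=u-P(u/\kappa).\tag{2.1}$$
*It is a gradient map, $1/\kappa$-strongly monotone and $1/\lambda$-Lipschitz.*
4. *With $s=x'-x$ and $\Delta=p'-p$,*
$$S(x',p')-S(x,p)\le\langle V_x(p),\Delta\rangle-\langle m(x,p),s\rangle+\tfrac\kappa2\|\Delta\|^2,\tag{2.2}$$
$$S(x',p')-S(x,p)\le\langle V_{x'}(p'),\Delta\rangle-\langle m(x',p'),s\rangle-\tfrac\lambda2\|\Delta\|^2+\langle s,\Delta\rangle+\tfrac12\|s\|^2.\tag{2.3}$$

PROOF. Part (1) follows from Lemma 2.1(2). For (2), note that $\|m\|=\operatorname{dist}(x+p,C)\le\|p\|$. With $w=P(x+p)-x$, we also have $\langle m,w\rangle\ge0$ and $V_x(p)=\kappa w+\lambda m$.

If $u=V_0(p)$, then $u/\kappa=P(p)+(\lambda/\kappa)(p-P(p))$. Hence $P(u/\kappa)=P(p)$, which gives (2.1). The rest of (3) follows from (2.1), part (1) and Lemma 2.1.

For (4), the increment of $\frac12\operatorname{dist}(\cdot,C)^2$ from $x+p$ to $x'+p'$ is at least $\langle m(x,p),s+\Delta\rangle$ by convexity. It is also at least $\langle m(x',p'),s+\Delta\rangle-\frac12\|s+\Delta\|^2$, because the gradient is nonexpansive. Expanding $\|p'\|^2-\|p\|^2$ gives (2.2) and (2.3). ∎

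**LEMMA 2.3.** *A strongly monotone Lipschitz map $f$ from a subset of $R^n$ into $R^n$ has a strongly monotone Lipschitz extension to $R^n$.*

PROOF. For small $\tau>0$, the map $I-\tau f$ is a strict contraction. By Kirszbraun's theorem [18], it has an extension $g$ with the same Lipschitz constant. Take $(I-g)/\tau$. ∎

A boundary point $x$ is *smooth*, with normal $\nu$, if $N(x)=R_+\nu$ and $\|\nu\|=1$. The *face* of a unit vector $e$ is $\{z\in C\mid e\in N(z)\}$.

**LEMMA 2.4.** *Suppose that $C$ has nonempty interior.*

1. *$C$ is the intersection of its supporting half-spaces at smooth points.*
2. *If the face of $e$ is a single point $z$, then the support function of $C$ is differentiable at $e$ with gradient $z$, and all unit vectors near $e$ have nonempty faces.*
3. *If $0$ is smooth with normal $\nu$, then each compact subset of $\{u\mid\langle\nu,u\rangle<0\}$ lies in $\operatorname{int}(C/\rho)$ for all small $\rho>0$.*

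Part (1) is [17, Theorem 18.8], and (2) follows from [17, Theorems 23.4 and 25.1, Corollary 23.5.3]. For (3), the sets $\operatorname{int}(C/\rho)$ increase as $\rho\downarrow0$. Their union is an open convex cone whose closure is the polar of $N(0)$, so it is the open half-space.

Throughout the paper, we assume that

- **(A)** $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $R^n$, with $0<\mu\le L$.

Then $\mathrm{VI}(F,C)$ has a unique solution $x^*$. Strong monotonicity of $F+N$ gives

$$\mu\|x-x^*\|\le\|F(x)+q\|,\qquad x\in C,\ q\in N(x).\tag{2.4}$$

## 3. ALGORITHMS AND CONVERGENCE

We study two algorithms. The first uses the combined direction (1.1) as it stands, and the second corrects it.

**ALGORITHM CD-1.**

*Initial Step:* Choose $x^0\in C$.

*Iterative Step:* Choose $\alpha_k>0$ and $\eta_k\in[0,1]$, and set

$$y^k=x^k-\eta_kr(x^k),\qquad d_k=-\big(r(x^k)+\lambda F(y^k)\big),\qquad x^{k+1}=P(x^k+\alpha_kd_k).$$

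A run is *$\delta$-small* if $\alpha_k\le\delta$ and $\eta_k\le\delta$ for all $k$. We write $t_k=\sum_{j<k}\alpha_j$. Three observations precede the analysis.

First, this framework contains several natural methods. The Armijo rule of [4] requires $\langle F(x^k)-F(y^k),r(x^k)\rangle\le\sigma\|r(x^k)\|^2$. Under (A), this forces $\eta_k\le\sigma/\mu$, so the rule is covered when $\sigma\le\mu\delta$. The choice $\eta_k=\alpha_k$ gives $x^{k+1}=P(y^k-\lambda\alpha_kF(y^k))$, which alternates the two iterations (1.2).

Second, both iterations (1.2) do converge on every $C$. The first is a contraction for $\alpha<2\mu/L^2$. For the second, (2.2) remains valid when $\lambda=0$, and then

$$S(x,-F(x))=\tfrac12\|r(x)\|^2+\langle F(x)-r(x),r(x)\rangle$$

is a sum of nonnegative terms. By (2.2), a step with $\alpha\le\min\{1,\mu/L^2\}$ multiplies this quantity by at most $1-\alpha\min\{1,\mu\}$.

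Finally, we may assume that $C$ has nonempty interior when we study Algorithm CD-1. Indeed, after a translation its affine hull is a subspace $Y$, and the iterates depend only on $P_YF|_Y$. Conversely, a map $F$ on $Y$ extends to $R^n$ as $F(P_Yx)+x-P_Yx$.

The next lemma is the source of convergence. On the three classes of sets, removing a normal vector from the direction has the same effect as adding a normal vector to $F$, up to a bounded change of speed.

**LEMMA 3.1.** *Suppose that (C₁), (C₂) or (C₃) holds. Let $x\in C$, $v\in R_+(x-C)$ and $g\in N(x)$. Then there are $\beta\in[\lambda/\kappa,\kappa/\lambda]$ and $q\in N(x)$ such that*

$$V_x\big(V_x^{-1}(v+g)-q\big)=\beta v.$$

PROOF. Translate so that $x=0$. Note that $\langle v,g\rangle\ge0$. If

$$P((v+g)/\kappa)=P(v/\kappa),\tag{3.1}$$

then (2.1) shows that $\beta=1$ and $q=g/\lambda$ will do. This covers linearly dependent $v$ and $g$, since then $g=0$ or $v\in R_+g$.

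Assume (C₃), and let $z=P(v/\kappa)$. If constraint $i$ is active at $0$, then $\langle a_i,v\rangle\ge0$. If it were inactive at $z$, then $v/\kappa-z$ would be a nonnegative combination of vectors $a_j$ with $j\ne i$. This would give $\langle a_i,v/\kappa\rangle\le\langle a_i,z\rangle<0$. Hence $N(0)\subset N(z)$, and (3.1) holds.

Now assume (C₁) or (C₂), with $v$ and $g$ independent. Their span $E$ is mapped into itself by $P$, because either $E$ is the whole space or it contains the center of the ball. Thus $U$ is a homeomorphism of $E$.

Take orthonormal coordinates in $E$ with $e_2=g/\|g\|$ and $v_1>0$. The cone $\Sigma$ generated by $v$ and $g$ lies in the first quadrant. For $u$ in that quadrant, $P(u_2e_2)=0$, so Lemma 2.1(2) gives $\|P(u)\|^2\le u_1P(u)_1$. Hence $0\le P(u)_1\le u_1$. Also $P(u)_2\le0$. By (2.1),

$$u_1/\kappa\le U(u)_1\le u_1/\lambda,\qquad U(u)_2\ge0\qquad(u\in\Sigma).\tag{3.2}$$

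The path $u(t)=V_0(U(v+g)-te_2)$ starts in the interior of $\Sigma$. By (3.2), it lies outside $\Sigma$ for large $t$, so it meets the boundary of $\Sigma$ at some $t>0$. There $U(u(t))_1=U(v+g)_1$, and (3.2) gives

$$(\lambda/\kappa)v_1\le u(t)_1\le(\kappa/\lambda)v_1 .$$

Therefore $u(t)=\beta v$ with $\beta$ in the stated range. Take $q=te_2$. ∎

**THEOREM 3.1.** *There are $\delta,c,K>0$, depending only on $\lambda,\mu,L$, with the following property. If (A) and one of (C₁)–(C₃) hold, then every $\delta$-small run of Algorithm CD-1 satisfies*

$$\|x^k-x^*\|\le Ke^{-ct_k}\|x^0-x^*\|.\tag{3.3}$$

PROOF. The positive constants $c,K$ may change from line to line. They depend only on $\lambda,\mu,L$, and we take $\delta\le1/2$ sufficiently small in terms of these numbers. Put $s_k=x^{k+1}-x^k$, $v_k=s_k/\alpha_k$ and $R_0=\|x^0-x^*\|$. In Steps 1 and 2, assume that all $\eta_k=0$.

*Step 1: a Lyapunov function.* We have $d_k=V_{x^k}(-F(x^k))=v_k+g_k$ with $g_k\in N(x^{k+1})$. Apply Lemma 3.1 at $x^{k+1}$ to obtain $\beta_k$ and $q^{k+1}\in N(x^{k+1})$, and put

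$$p^{k+1}=-F(x^{k+1})-q^{k+1}.$$

By Lemma 2.2(1), $V_{x^{k+1}}^{-1}(d_k)$ is within $\|s_k\|/\lambda$ of $-F(x^k)$. Hence

$$V_{x^{k+1}}(p^{k+1})=\beta_kv_k+e_k,\qquad\|e_k\|\le\kappa(L+1/\lambda)\alpha_k\|v_k\|.\tag{3.4}$$

In particular, $\|p^{k+1}\|\le K\|v_k\|$.

For $k\ge1$, let $S_k=S(x^k,p^k)$ and $\Delta=p^{k+1}-p^k$. Strong monotonicity of $F+N$ gives $\langle s_k,\Delta\rangle\le-\mu\|s_k\|^2$. By (3.4) and Lemma 2.2(2),

$$-\langle m(x^{k+1},p^{k+1}),s_k\rangle\le\frac{\alpha_k}{\beta_k}\|p^{k+1}\|\,\|e_k\|\le K\alpha_k^2\|v_k\|^2.$$

Substitute these estimates into (2.3), and use $\|e_k\|\|\Delta\|-\frac\lambda2\|\Delta\|^2\le\|e_k\|^2/(2\lambda)$. We obtain

$$S_{k+1}-S_k\le-\Big(\frac{\lambda\mu}{\kappa}-K\alpha_k\Big)\alpha_k\|v_k\|^2\le-c\,\alpha_kS_{k+1}.$$

Together with (2.4), this yields

$$\|x^k-x^*\|\le Ke^{-c(t_k-t_{j+1})}\|v_j\|,\qquad k>j\ge0.\tag{3.5}$$

*Step 2: the initial phase.* We use a discrete form of the smoothing estimate of Brezis [19]. Let $G=r+\lambda F$. The map $x\mapsto P(x-\alpha G(x))$ fixes $x^*$ and is $(1+K\alpha)$-Lipschitz. Hence $\|x^j-x^*\|$ and $\|G(x^j)-G(x^*)\|$ are at most $KR_0$ while $t_j\le2$. This proves (3.3) in that range, so we may assume that there is a first index $J$ with $t_J\ge1$.

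Put $\ell_j=\langle G(x^*),x^j-x^*\rangle\ge0$. For $j<J$, test the inclusion $-G(x^j)-v_j\in N(x^{j+1})$ against $x^*$ and against $x^j$. This gives

$$\alpha_j\ell_{j+1}\le\tfrac12\|x^j-x^*\|^2-\tfrac12\|x^{j+1}-x^*\|^2+K\alpha_jR_0^2,$$

$$\ell_{j+1}-\ell_j+\tfrac12\alpha_j\|v_j\|^2\le K\alpha_jR_0^2 .$$

Add $t_j$ times the second inequality to the first, and sum. The terms $t_{j+1}\ell_{j+1}-t_j\ell_j$ telescope, so

$$\sum_{j<J}t_j\alpha_j\|v_j\|^2\le KR_0^2 .$$

Since $\sum_{j<J}t_j\alpha_j\ge t_J(t_J-\delta)/2\ge1/4$, some $j<J$ has $\|v_j\|\le KR_0$. Now (3.5) proves (3.3) when all $\eta_k=0$.

*Step 3: nonzero $\eta_k$.* Choose $\bar t\ge1$ so that the factor $Ke^{-c\bar t}$ just obtained is at most $1/4$. Let $\bar x^k$ be the run with the same initial point and the same $\alpha_k$, but with $\eta_k=0$. Since $\|F(y^k)-F(x^k)\|\le K\delta\|x^k-x^*\|$, we have

$$\|x^{k+1}-x^*\|\le(1+K\alpha_k)\|x^k-x^*\|,$$

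$$\|x^{k+1}-\bar x^{k+1}\|\le(1+K\alpha_k)\|x^k-\bar x^k\|+K\delta\alpha_k\|x^k-x^*\|.$$

Thus $\|x^k-x^*\|\le KR_0$ and $\|x^k-\bar x^k\|\le K\delta R_0$ while $t_k\le\bar t+1$. For small $\delta$, the error is therefore at most $R_0/2$ at the first index with $t_k\ge\bar t$. Repeating the argument from that index proves (3.3). ∎

We turn to the converse. Let $0$ be a smooth point with normal $\nu$. A *loop* at $0$ consists of

- a simple closed curve $\Gamma\subset\nu^\perp$, with a periodic parametrization $\omega$ whose derivative is Lipschitz and never zero;
- a strongly monotone Lipschitz map $f:\Gamma\to R^n$ such that

$$V_0\big(-f(\omega(t))\big)=\dot\omega(t)+h(t)\nu,\qquad h(t)\ge0.\tag{3.6}$$

Loops at other smooth points are defined by translation. We first show that a small copy of a loop traps the algorithm.

**LEMMA 3.2.** *If $C$ has a loop, then there are a $C^\infty$ map $F$ satisfying (A), a number $\delta>0$, and a compact set $D\subset C$ with nonempty interior, such that $x^*\notin D$ and every $\delta$-small run that starts in $D$ stays in $D$.*

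PROOF. Let the loop be at $0$. Write $V=V_0$ and $\Gamma_\varepsilon=\{\xi\mid\operatorname{dist}(\xi,\Gamma)\le\varepsilon\}$.

The regularity of $\omega$ gives a constant $B$ such that, for $a,a'\in\Gamma$, the component of $a'-a$ normal to $\Gamma$ at $a$ has length at most $B\|a'-a\|^2$. If $a,a'$ are nearest points to $\xi,\xi'\in\Gamma_\varepsilon$, it follows that

$$(1-2B\varepsilon)\|a'-a\|^2\le\langle\xi'-\xi,a'-a\rangle.$$

So, as in [20], the nearest point map $\pi:\Gamma_\varepsilon\to\Gamma$ is single valued and $(1-2B\varepsilon)^{-1}$-Lipschitz for small $\varepsilon$.

Extend $f$ by Lemma 2.3, and let $L_f$ be the Lipschitz constant of the extension. On $\Gamma_\varepsilon$, define

$$f_1(\xi)=f(\xi)+M(\xi-\pi(\xi)),\qquad M=(\kappa L_f+1)/\lambda .$$

The Lipschitz constant of $\pi$ tends to $1$ as $\varepsilon\to0$, so $f_1$ is strongly monotone for small $\varepsilon$. Since $V(R_+\nu)=R_+\nu$, relation (3.6) shows that $-f(\Gamma)$ misses $R_+\nu$. For small $\varepsilon$, so does $-f_1(\Gamma_\varepsilon)$. Fix such an $\varepsilon$, and extend $f_1$ by Lemma 2.3.

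For $\xi\in\Gamma_\varepsilon$, put $a=\pi(\xi)=\omega(t)$ and $\zeta=\xi-a$. By Lemma 2.2(1),

$$\langle V(-f_1(\xi))-V(-f(a)),\zeta\rangle\le(\kappa L_f-\lambda M)\|\zeta\|^2=-\|\zeta\|^2.$$

Since $\zeta\perp\dot\omega(t)$ and $a\perp\nu$, we obtain

$$\langle V(-f_1(\xi)),\zeta\rangle\le-\|\zeta\|^2+h(t)\langle\nu,\xi\rangle.\tag{3.7}$$

Choose $\theta>0$ with $\theta(\max h+\varepsilon)\le\varepsilon^2/2$. Let $f_2$ be a mollification of $f_1$ such that $\kappa\|f_2-f_1\|_\infty\le\theta/3$ and $-f_2(\Gamma_\varepsilon)$ still misses $R_+\nu$. Mollification preserves strong monotonicity and Lipschitz continuity. Set

$$\xi=x/\rho+\theta\nu,\qquad F(x)=f_2(\xi),\qquad C'=C/\rho+\theta\nu,\qquad D=\{x\in C\mid\xi\in\Gamma_\varepsilon\}.$$

For small $\rho>0$, Lemma 2.4(3) gives $\Gamma\subset\operatorname{int}C'$, so $D$ has nonempty interior. Also $\|x\|\le\theta/3$ on $D$. Because $N$ has a closed graph, the compact set $-f_2(\Gamma_\varepsilon)$ misses $N(x)$ for all $x\in C$ near $0$. Hence $x^*\notin D$ for small $\rho$. Fix such a $\rho$.

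Consider a step from $x\in D$ with parameters $\alpha,\eta\le\delta$, auxiliary point $y$ and direction $d$. For small $\delta$, uniformly on $D$,

$$\|d-V(-f_1(\xi))\|\le\kappa\|f_2-f_1\|_\infty+\|x\|+\lambda\|F(y)-F(x)\|\le\theta .$$

As $\langle\nu,\xi\rangle\le\theta$ on $C'$, inequality (3.7) gives $\langle d,\zeta\rangle\le-\|\zeta\|^2+\varepsilon^2/2$.

The new point is $\xi^+=P_{C'}(\xi+\tau d)$, where $\tau=\alpha/\rho$. Decrease $\delta$ so that $\tau\le1/2$ and $\tau\|d\|^2\le\varepsilon^2$ on $D$. Since $a\in C'$,

$$\|\xi^+-a\|^2\le\|\zeta+\tau d\|^2\le(1-2\tau)\|\zeta\|^2+2\tau\varepsilon^2\le\varepsilon^2 .$$

Thus the next iterate lies in $D$. ∎

Loops will be built by switching between conservative planar flows, a familiar source of instability in switched systems [21]. Here the switch is the normal force $h$, on which monotonicity along $\nu^\perp$ imposes no condition.

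**LEMMA 3.3.** *Let $n\ge3$, let $0$ be a smooth point with normal $\nu$, and put $T=\nu^\perp$. For $h\ge0$, define*

$$A_h(v)=\kappa v-P_TP(v+h\nu),\qquad v\in T.$$

*If there is no loop at $0$, then for all $v\in T$ and $h,h'\ge0$ there is $\beta>0$ such that*

$$A_h(v)=A_{h'}(\beta v).\tag{3.8}$$

PROOF. Let $E\subset T$ be a two-dimensional subspace, identified with the complex plane. Define $U_h(v)=P_EU(v+h\nu)$ on $E$. By Lemma 2.2(3), $U_h$ is a strongly monotone gradient map with $U_h(0)=0$. Its inverse $W_h$ is the gradient of a convex function $H_h$. Moreover, $W_h(w)$ is jointly Lipschitz in $(w,h)$, and

$$W_h(w)/w=a+ib,\qquad a\ge\lambda^2/\kappa,\quad|a+ib|\le\kappa\qquad(w\ne0).$$

In particular, $H_h$ increases strictly along rays from $0$.

We claim that $b/a$ does not depend on $h$. Write $w=e^{u+i\varphi}$ and consider

$$\dot w=(i-\varepsilon)W_{h(\varphi)}(w).\tag{3.9}$$

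For small $\varepsilon\ge0$, the angular speed $a-\varepsilon b$ has a positive lower bound, and

$$\frac{du}{d\varphi}=-\frac{b+\varepsilon a}{a-\varepsilon b}.$$

The right side is bounded and locally Lipschitz in $(\varphi,u,h,\varepsilon)$.

Suppose that, at some point $w_0\ne0$, the value of $-b/a$ is larger for $h_1$ than for $h_0$. For a control $h(\cdot)$ with values between $h_0$ and $h_1$, let $Q(\varepsilon,h)$ be the increment of $u$ over one revolution from $w_0$. By Gronwall's inequality, $Q$ is continuous in $\varepsilon$ and in the $L^1$ distance between controls.

Conservation of $H_{h_0}$ gives $Q(0,h_0)=0$. Now use $h_1$ on a short initial interval and $h_0$ afterwards. The solution rises above the previous one and stays above it by uniqueness, so $Q>0$. By continuity, $Q(\varepsilon,\hat h)>0$ for some small $\varepsilon>0$ and some Lipschitz, $2\pi$-periodic control $\hat h$. For the same $\varepsilon$, we have $Q(\varepsilon,h_0)<0$, because

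$$\frac{d}{dt}H_{h_0}(w)=-\varepsilon|W_{h_0}(w)|^2<0.$$

Some convex combination $h$ of $\hat h$ and $h_0$ therefore has $Q(\varepsilon,h)=0$.

For this control, (3.9) has a simple periodic orbit with nonzero Lipschitz velocity. Put

$$\omega=w/(i-\varepsilon),\qquad f(\omega)=-U\big(W_h(w)+h\nu\big).$$

Then $\dot\omega=W_h(w)$, the map $f$ is Lipschitz, and (3.6) holds. Also $P_Ef(\omega)=-w=(\varepsilon-i)\omega$, so $f$ is $\varepsilon$-strongly monotone on the curve. This is a loop, contrary to the hypothesis. The claim follows.

Thus the direction of $W_h(w)$ is independent of $h$. For $0\ne v\in E$, there is consequently a $\beta>0$ with

$$P_EU(v+h\nu)=P_EU(\beta v+h'\nu).$$

By strong monotonicity, the component of this equation along $v$ determines $\beta$. Hence the same $\beta$ works for every plane $E\subset T$ containing $v$, and $P_E$ may be replaced by $P_T$. Since $A_h(v)=\lambda P_TU(\kappa v+\kappa h\nu)$ and $A_h(0)=0$, this proves (3.8). ∎

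The identity (3.8) is very restrictive.

**LEMMA 3.4.** *Let $n\ge3$ and let $C$ have nonempty interior. If there is no loop at any smooth point, then (C₂) or (C₃) holds.*

PROOF. Call a smooth point *round* if the face of its normal is a single point, and *flat* otherwise. In Steps 1 and 2, let $0$ be a smooth point with normal $\nu$, and use the notation of Lemma 3.3.

Each $A_h$ is a $\lambda$-strongly monotone bijection of $T$. For $v\in T$, the point $z=P(v+h\nu)$ satisfies $\|z\|^2+h|\langle z,\nu\rangle|\le\langle z,v\rangle$. Hence

$$\|z\|\le\|v\|,\qquad h|\langle z,\nu\rangle|\le\|v\|^2.\tag{3.10}$$

*Step 1. If $0$ is flat, then every normal $e\ne\nu$ of a smooth point satisfies $\langle e,\nu\rangle\le0$.*

Take $0\ne w\in C\cap T$ and put $x_1=w/2$. Then $N(x_1)\subset N(0)$, so $x_1$ is smooth with normal $\nu$. The map of Lemma 3.3 associated with $x_1$ is $v\mapsto A_h(x_1+v)-\lambda x_1$. Applying (3.8) at both points shows that $A_{h'}^{-1}A_h(v)$ lies on both lines $Rv$ and $x_1+R(v-x_1)$. For $v\notin Rw$, these lines meet only at $v$. By continuity, $A_h=A_{h'}$ on $T$. Thus $P_TP(v+h\nu)$ is independent of $h\ge0$.

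Let $z$ be smooth with normal $e$, and suppose that $\langle e,\nu\rangle>0$. For large $t$, we can write $z+te=v+h\nu$ with $h\ge0$. Then $P_TP(v+h'\nu)=P_Tz$ for all $h'\ge0$. Letting $h'\to\infty$ in (3.10) gives $P_Tz\in C$. Therefore

$$0\ge\langle e,P_Tz-z\rangle=-\langle z,\nu\rangle\langle e,\nu\rangle .$$

It follows that $z\in T$. Hence $\nu\in N(z)$, and $e=\nu$.

*Step 2. If $0$ is round, $e\in N(z)$ and $\langle e,\nu\rangle>0$, then the lines $z+Re$ and $R\nu$ meet.*

Fix $v$ and $h$, and let $h'\to\infty$ in (3.8). The vectors $\beta v$ stay bounded, because $\lambda\|\beta v\|\le\|A_h(v)\|$. By (3.10) and $C\cap T=\{0\}$, we get $P(\beta v+h'\nu)\to0$. Hence

$$P_TP(v+h\nu)\in Rv .$$

Apply this to $v+h\nu=z+te$ with $t>0$ large. We obtain $P_Tz\in R(P_Tz+tP_Te)$. If $P_Te\ne0$, then $P_Tz\in RP_Te$, so the lines meet. If $P_Te=0$, then $z$ belongs to the face of $\nu$, so $z=0$.

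*Step 3. The classification.*

If all smooth points are flat, Step 1 shows that their distinct normals have pairwise nonpositive inner products. There are only finitely many such unit vectors, so Lemma 2.4(1) gives (C₃).

Otherwise, let $x_0$ be round with normal $\nu$. By Step 1, every smooth point whose normal has positive inner product with $\nu$ is round.

The normals at smooth points in any neighborhood of $x_0$ span $R^n$. To see this, write the boundary locally as the graph of a concave Lipschitz function over $\nu^\perp$. A nonzero vector $w$ orthogonal to all these normals would lie in $\nu^\perp$, and the derivative of the function along $w$ would vanish almost everywhere. The face of $\nu$ would then contain a segment.

We can therefore choose three round points with independent normals, each within angle $\pi/8$ of $\nu$. By Step 2, their normal lines meet pairwise. They are not coplanar, so they have a common point $o$.

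Let $\Omega$ be the open cap of unit vectors within angle $\pi/4$ of $\nu$. If $e\in\Omega\cap N(z)$, the line $z+Re$ meets all three lines. It must contain $o$, since otherwise the three lines would be coplanar. Thus each nonempty face of a vector $e\in\Omega$ is the single point $o+s(e)e$, where $s$ is the support function of $C-o$.

By Lemma 2.4(2), the vectors in $\Omega$ with nonempty face form an open set, on which $\nabla s(e)=s(e)e$. Hence $s$ is locally constant there. Put $\varrho=s(\nu)$. The set of $e\in\Omega$ whose face is $\{o+\varrho e\}$ is open. It is also closed in $\Omega$, because $N$ has a closed graph. So it equals $\Omega$.

Monotonicity of $N$ gives $\varrho\ge0$, and smoothness of $x_0$ gives $\varrho\ne0$. The boundary of $C$ therefore contains the open spherical cap $o+\varrho\Omega$, all of whose points are smooth and round. Repeat the argument at these points. Overlapping caps have the same center and radius, since the faces are single points, and each new cap again has angle $\pi/4$. They cover the whole sphere, so $C$ is a ball. ∎

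Lemmas 3.2 and 3.4, applied in the affine hull of $C$, give the converse of Theorem 3.1.

**THEOREM 3.2.** *Let $\lambda>0$, and suppose that $C$ satisfies none of (C₁)–(C₃). Then there are a $C^\infty$, strongly monotone Lipschitz map $F$, a number $\delta>0$, and a compact set $D\subset C\setminus\{x^*\}$ with nonempty interior relative to $C$, such that every $\delta$-small run of Algorithm CD-1 with $x^0\in D$ stays in $D$. In particular, $\inf_k\|x^k-x^*\|>0$.*

The proof of Theorem 3.1 also suggests a repair. Instead of obtaining $q^k$ from the geometry of $C$, we let the algorithm carry it. Adding normal vectors to $F$ in projection methods is an idea used in [22]. The update below is chosen to make $S$ decrease. It needs two projections and one value of $F$ per iteration, and its direction is $-(r+\lambda F)$ whenever $q^k=0$.

**ALGORITHM CD-2.**

*Initial Step:* Choose $x^0\in C$ and set $q^0=0$.

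*Iterative Step:* Choose $\alpha_k>0$, and set

$$d_k=P\big(x^k-F(x^k)-q^k\big)-x^k-\lambda F(x^k)+q^k,$$

$$x^{k+1}=P(x^k+\alpha_kd_k),\qquad q^{k+1}=\frac{x^k+\alpha_kd_k-x^{k+1}}{\kappa\alpha_k}.$$

**THEOREM 3.3.** *There are $\delta,c,K>0$, depending only on $\lambda,\mu,L$, such that the following holds for every nonempty closed convex $C$. If (A) holds and all $\alpha_k\le\delta$, then Algorithm CD-2 satisfies*

$$\|x^k-x^*\|\le Ke^{-ct_k}\|F(x^0)\|.$$

PROOF. We have $q^k\in N(x^k)$. Put $p^k=-F(x^k)-q^k$, and define $v_k$, $\Delta$ and $S_k$ as before. Then

$$V_{x^k}(p^k)+\kappa q^k=d_k=v_k+\kappa q^{k+1}.$$

Consequently,

$$V_{x^k}(p^k)+\kappa\Delta=v_k+e_k,\qquad\|e_k\|\le\kappa L\alpha_k\|v_k\|,$$

and $\|p^k\|\le K(\|v_k\|+\|\Delta\|)$. Use (2.2), Lemma 2.2(2) and $\langle v_k,\Delta\rangle\le-\mu\alpha_k\|v_k\|^2$ to get

$$S_{k+1}-S_k\le-\mu\alpha_k\|v_k\|^2-\tfrac\kappa2\|\Delta\|^2+\|e_k\|\|\Delta\|+\alpha_k\|p^k\|\big(\kappa\|\Delta\|+\|e_k\|\big).$$

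The last two terms are at most $K\alpha_k(\|v_k\|\|\Delta\|+\|\Delta\|^2+\alpha_k\|v_k\|^2)$. For small $\delta$, Young's inequality gives

$$S_{k+1}-S_k\le-\tfrac\mu2\alpha_k\|v_k\|^2-\tfrac\kappa4\|\Delta\|^2\le-c\,\alpha_kS_k .$$

The conclusion follows from Lemma 2.2(2) and (2.4). ∎

## APPENDIX
## EXAMPLES

**EXAMPLE 1.** Orthants and boxes satisfy (C₃). So does the simplex $\{x\ge0\mid\sum x_i=1\}$: within its affine hull, its facet normals are $\mathbf 1/n-e_i$, with pairwise inner products $-1/n$. Condition (C₃) is preserved by Cartesian products. Theorem 3.1 therefore covers strongly monotone Lipschitz complementarity problems and games on products of simplices. All four feasible sets in the experiments of [4] satisfy (C₃).

**EXAMPLE 2.** Let $C=\{x\in R^3\mid x_3\le0,\ x_1+x_3\le1\}$, a wedge with dihedral angle $3\pi/4$. Here the failure of (3.8) can be checked directly. At the origin, take $\nu=e_3$ and $v=(3,1,0)$. Then

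$$P(v)=(2,1,-1),\qquad P(v+2\nu)=(1,1,0).$$

The second coordinate of $A_0(v)=A_2(\beta v)$ forces $\beta=1$. The first coordinates are then $3\kappa-2$ and $3\kappa-1$. So there is a loop for every $\lambda>0$.

**EXAMPLE 3.** In dimension at least three, Theorem 3.2 applies to nonspherical ellipsoids, $l_1$-balls, second-order cones and cones of positive semidefinite matrices. It also applies to the product of a disk and an interval, although Theorem 3.1 applies to each factor.
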